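# The Privacy Cost of Pareto Optimal Pure Nash Equilibria in Random Boolean Games

Claude

*Autonomous unpublished manuscript*

**Keywords:** Boolean Games, Pure Nash Equilibria, Privacy, Information Complexity.

**Abstract:** Decentralized algorithms for Boolean games are meant to let agents reach an equilibrium without giving their goals away. We determine how far this is possible in large random games with a planted solution. Each goal is a random truth table on $r$ variables, where $r$ is large but subpolynomial in the number $n$ of agents. Privacy loss is the mutual information between the goals and all exchanged messages. In overconstrained games, the least loss of any protocol that finds a Pareto optimal pure Nash equilibrium is asymptotically an explicit fraction of the entropy of the goals. This fraction tends to 100% as the games approach the satisfiability threshold. A two-round protocol is asymptotically optimal for both privacy and communication. In underconstrained games with $r\gg\log n$ the fraction vanishes, and we determine the exponent of the loss.

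## 1 INTRODUCTION

In a Boolean game (BG), every agent sets some propositional variables and hopes to make a formula, its goal, true (Harrenstein et al., 2001; Bonzon et al., 2006). De Clercq et al. (2014) showed that, if all goals can be satisfied together, the algorithm Win-Stay Lose-probabilistic-Shift (WSLpS) finds a Pareto optimal pure Nash equilibrium (PNE) although no agent ever states its goal. Agents only report their actions and whether they are satisfied. Such reports are informative, however.

**Example 1**
Three colleagues decide whether to come to the office by setting $a$, $b$ and $c$. The first has the private goal $\varphi_1=a\wedge(b\leftrightarrow\neg c)$. She reports that she is unsatisfied when all three come, and satisfied once the third stays home. This discloses two entries of her truth table. Once all eight profiles have been tried, her goal is public.

A cleverer algorithm might use noisy answers, or discuss only promising profiles. We therefore ask how much *every* algorithm must disclose.

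We answer this for a maximum-entropy version of the benchmark of De Clercq et al. (2014), whose generator draws a profile and then random goals that it satisfies. There are $n$ agents and $m$ variables. Each goal is a random truth table on $r$ random variables, with a fixed fraction $\rho$ of true entries. The *load* is $\lambda=n\log_2(1/\rho)/m$. Without planting there would be $2^{(1-\lambda)m}$ solutions on average, so we call $\lambda=1$ the satisfiability threshold.

Let $h$ be the binary entropy function, so that a goal has entropy about $h(\rho)2^r$. For $r\to\infty$ with $r=n^{o(1)}$ we prove the following.

- If $\lambda>1$, the least leakage per agent of a protocol that finds a Pareto optimal PNE is $(c+o(1))2^r$, where
$$c=h(\rho)-\sigma\,h(\rho/\sigma),\qquad \sigma=\rho^{1/\lambda}.$$
The same formula gives the least communication (Theorem 3.8).
- If $\lambda<1$ and $r/\ln n\to\infty$, the least leakage at any fixed success probability in $(0,1)$ is $2^{(\lambda+o(1))r}$ (Theorem 4.3).

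Table 1: Limiting fraction of the goals' entropy that must leak, for $\rho=1/2$.

| Load | $\lambda<1$ | $\lambda\downarrow1$ | $1.5$ | $2$ | $4$ |
|---|---|---|---|---|---|
| Fraction | 0% | 100% | 54% | 38% | 18% |

Just above the threshold, then, no algorithm is appreciably more private than publishing all goals. Since $r$ may grow arbitrarily slowly, this already happens for goals of large constant size. The lower bounds allow any amount of memory, computation and interaction. They concern a computationally unbounded observer, who may be an eavesdropper or the coalition of an agent's own communication partners.

The reason is as follows. Finding the planted profile takes about $m$ bits of evidence, all of which comes from one entry in each table. If the agents could locate these entries even roughly, they could keep quiet about the others. We show that no interaction lets them do so until almost all the evidence has been collected. They must therefore say as much about a typical true entry as about the one that matters.

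Section 2 introduces the model. Sections 3 and 4 treat $\lambda>1$ and $\lambda<1$. Section 5 compares the results with earlier work and Section 6 concludes.

## 2 PRELIMINARIES

Entropies and divergences use natural logarithms. We write w.h.p. for "with probability $1-o(1)$".

### 2.1 Random Boolean Games

A BG $G=(N,V,\pi,\Phi)$ has agents $N=\{1,\dots,n\}$, a set $V$ of $m$ variables, an assignment $\pi$ of each variable to one agent, and goals $\Phi=(\varphi_1,\dots,\varphi_n)$. In a profile $x\in\{0,1\}^V$, an agent has utility 1 if its goal holds and 0 otherwise. A PNE is a profile in which no agent gains by changing its own variables.

A *solution* is a profile satisfying all goals. A solution is a PNE and Pareto dominates every non-solution. So if a solution exists, the Pareto optimal PNEs are exactly the solutions, whatever $\pi$ is.

**Definition 2.1 (Planted BG)**
*Fix a dyadic rational $\rho\in(0,1)$ and put $M=2^r$. The scopes $V_1,\dots,V_n$ are independent uniform $r$-subsets of $V$. The planted profile $X$ is uniform and independent of them. Given these, the goals are independent, and $\varphi_i$ is uniform among the tables $\{0,1\}^{V_i}\to\{0,1\}$ with exactly $\rho M$ true entries that $X$ satisfies.*

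We write $x_i$ for the restriction of $x$ to $V_i$, and $x_T$ for its restriction to $T\subseteq V$. For $A\subseteq N$ let $V(A)=\bigcup_{i\in A}V_i$. Put $B=\ln(1/\rho)$. Throughout,
$$n\to\infty,\qquad r\to\infty,\qquad r=n^{o(1)},\qquad \frac{nB}{m\ln2}\to\lambda\in(0,\infty).$$

### 2.2 Protocols and Leakage

**Definition 2.2 (Protocol)**
*The public information $W$ consists of the scopes and independent shared randomness. In each step one agent, determined by $W$ and the earlier messages, sends a message from a finite set. Its distribution depends only on $W$, the earlier messages and the speaker's goal. The protocol halts almost surely and outputs a profile determined by $W$ and the transcript $\Pi$. It succeeds if the output is a solution.*

Private coins that are reused are covered, since an agent can redraw them from their conditional distribution before each message. A converging process such as WSLpS is covered by stopping it late and announcing the current profile.

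**Definition 2.3 (Leakage)**
*The leakage of a protocol is $\ell=I(\Phi;\Pi\mid X,W)/n$. We let $\ell^*(s)$ be its infimum over all protocols with success probability at least $s$.*

By conditioning on $X$, we do not charge for what the planted solution itself discloses.

In lower bounds we may assume that, given $W$, the number of steps is fixed. Indeed, cutting a protocol off late enough costs arbitrarily little success probability and does not increase $\ell$, and short runs can be padded. We write $\Pi_t$ for the first $t$ messages and use the superscript $\infty$ for final values.

### 2.3 Basic Properties

Fix $W$. Let $P$ be the planted law, and let $P_0$ be the *null law*, in which the goals are independent uniform tables with $\rho M$ true entries.

Given the goals, the probability of $\Pi_t$ is a product with one factor per agent, depending only on that agent's goal. Hence the goals remain independent given $\Pi_t$ under $P_0$, and given $(X,\Pi_t)$ under $P$. The conditional law of $\varphi_i$ changes only when $i$ speaks. For an entry $z$ define
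$$L_i^t(z)=\frac{P_0(\varphi_i(z)=1\mid\Pi_t)}{\rho},\qquad a_i^t(z)=P(\varphi_i(z)=1\mid X,\Pi_t).$$
Then $L_i^t\le1/\rho$. The average over $z$ is 1 for $L_i^t$ and $\rho$ for $a_i^t$.

Put $L_A^t(x)=\prod_{i\in A}L_i^t(x_i)$ and $L^t=L_N^t$. Bayes' rule gives
$$P(\Pi_t\mid X=x)=P_0(\Pi_t)\,L^t(x).\tag{1}$$
We call the law of the next message under $P_0$, given $\Pi_t$, the *null kernel*. Given $(X,\Pi_t)$ under $P$, speaker $i$ uses the *planted kernel*, which is the null kernel multiplied by $L_i^{t+1}(X_i)/L_i^t(X_i)$. Consequently $1/L_A^t(X)$ is a $P$-supermartingale, and
$$P\big(L_A^t(X)<y\text{ for some }t\big)\le y.\tag{2}$$

Let $\mathrm{kl}(a)$ be the divergence of Bernoulli$(a)$ from Bernoulli$(\rho)$. We have $H(\varphi_i\mid X)=Mh(\rho)-O(r)$ and $H(\varphi_i\mid X,\Pi)\le E\sum_zh(a_i^\infty(z))$. Since $a_i^\infty$ has average $\rho$,
$$I(\Phi;\Pi\mid X)\ \ge\ E\sum_{i,z}\mathrm{kl}(a_i^\infty(z))-O(nr).\tag{3}$$

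**Lemma 2.4**
*Fix $0<\delta\le1/20$ and put $g=\lceil n/r^8\rceil$. W.h.p. the scopes have the following properties.*

- *(S1) Any two scopes share at most two variables.*
- *(S2) All but $o(n)$ agents can be partitioned into groups of size $g$ such that no scope meets the scopes of two members of one group. In particular, the scopes within a group are disjoint.*
- *(S3) Every $A\subseteq N$ satisfies $|V(A)|\ge\min\{\delta r|A|,(1-\delta)m\}$.*

*Proof.* The expected number of pairs violating (S1) is at most $n^2(r^2/m)^3=o(1)$.

Join two agents if their scopes meet. An agent has $O(r^4)$ others within distance two in expectation. By Markov's inequality, w.h.p. all but $n/r$ agents have fewer than $r^6$. Colour these greedily with $r^6$ colours, so that agents within distance two differ, and cut each colour class into groups. At most $r^6g=o(n)$ further agents are left over. This gives (S2).

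For (S3), let $|A|=k$ and $ym=\lfloor\min\{\delta rk,(1-\delta)m\}\rfloor$. Since $\ln(1/y)\ge1-y$,
$$\frac{h(y)}{y\ln(1/y)}\le1+\frac{-\ln(1-y)}{y}\le1+\frac{\ln(1/\delta)}{1-\delta}\le\frac1{2\delta}.$$
So there are at most $e^{mh(y)}\le y^{-rk/2}$ sets of $ym$ variables, and each contains $V(A)$ with probability at most $y^{rk}$. The failure probability for size $k$ is therefore at most
$$\binom nk y^{rk/2}\le\Big(\frac{en\delta r}{m}(1-\delta)^{r/2-1}\Big)^k.$$
The sum over $k\ge1$ is $o(1)$. □

## 3 OVERCONSTRAINED GAMES

In this section $\lambda>1$, and $\sigma$ and $c$ are as in the introduction. Note that $\rho<\sigma<1$ and $2^m\sigma^n=e^{o(n)}$.

### 3.1 A Two-Round Protocol

Fix $\sigma'\in[\rho,\sigma)$. Let $S_i$ be a uniformly random set of $\lfloor\sigma'M\rfloor$ entries that contains all true entries of $\varphi_i$. Call $x$ a *candidate* if $x_i\in S_i$ for all $i$. Let $U$ be the set of variables on which the candidates do not all agree. The profile $X$ is always a candidate.

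**Lemma 3.1**
*W.h.p. $|U|<m/r^2$, and $U$ meets at most $3n/r$ scopes.*

*Proof.* Given $X$ and the scopes, the sets $S_i$ are independent, and an entry other than $X_i$ lies in $S_i$ with probability at most $\sigma'$. So flipping a fixed set of $ym$ variables in $X$ gives a candidate with probability at most $(\sigma'+(1-\sigma')e^{-yr})^n$.

The sum over all sets with $y\ge r^{-1/2}$ is at most $2^m(\sigma'+o(1))^n=o(1)$. For $r^{-2}\le y\le r^{-1/2}$, the probability is $\exp(-\Omega(n\min\{yr,1\}))$, whereas $h(y)=o(\min\{yr,1\})$. Thus w.h.p. every candidate differs from $X$ in fewer than $m/r^2$ variables.

Call $Y\subseteq V$ *loose* if, whenever $V_i\cap Y$ is a single variable, flipping that variable in $X_i$ gives an entry of $S_i$. The set on which a candidate differs from $X$ is loose, and a union of loose sets is loose. A fixed $Y$ with $m/r^2\le|Y|\le2m/r^2$ meets a scope in exactly one variable with probability $\Theta(1/r)$, so it is loose with probability $e^{-\Omega(n/r)}$. There are only $e^{O(n\ln r/r^2)}$ such sets, so w.h.p. none is loose.

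Now build $U$ by adding the candidates' difference sets one at a time. Its size cannot jump over this range, so $|U|<m/r^2$.

Finally, a fixed set of at most $m/r^2$ variables meets each scope with probability at most $1/r$. The Chernoff bound and the same union bound give the last claim. □

**Proposition 3.2**
*For $s\in(0,1]$ we have $\ell^*(s)\le(sc+o(1))M$. Moreover, an expected $(sc+o(1))M/\ln2$ bits per agent suffice for success probability $s$.*

*Proof.* In the first round, every agent announces $S_i$. In the second round, the agents whose scopes meet $U$ announce their goals. The output is a candidate satisfying the announced goals, which exists because $X$ is one. It agrees with $X$ on all other scopes, so it is a solution.

The first round leaks
$$\ln\binom{M-1}{\rho M-1}-\ln\binom{\lfloor\sigma'M\rfloor-1}{\rho M-1}=M\big(h(\rho)-\sigma'h(\rho/\sigma')\big)+O(r)$$
per agent. By Lemma 3.1, the second round has expected length $o(nM)$.

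To save bits, let the shared randomness provide each agent with a sequence of independent uniform sets of size $\lfloor\sigma'M\rfloor$. The agent sends the index of the first set containing its true entries. This index is geometric with parameter $p=\binom{\lfloor\sigma'M\rfloor}{\rho M}/\binom M{\rho M}$, so $\log_2(1/p)+O(1)$ bits suffice in expectation.

Run the protocol with probability $s$, using a shared coin, and let $\sigma'\uparrow\sigma$. □

### 3.2 The Planted Entries Stay Hidden

For the lower bound, fix a small $\delta>0$ and a value of $W$ satisfying (S1)–(S3). All estimates are uniform in $W$ and in the protocol. Implied constants may depend on $\rho$, $\lambda$ and $\delta$.

We first remove strong correlations within a table. View $\varphi_i$ as a vector in $\{0,1\}^M$, and let $\Sigma_i^t$ be its covariance matrix under $P_0$ given $\Pi_t$.

**Lemma 3.3**
*Every protocol can be modified, with the same output and $O(M/r)$ additional leakage, so that $\Sigma_i^t$ has operator norm at most $r^2$ for all $i$ and $t$.*

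*Proof.* The bound holds initially. After each of its messages, agent $i$ repeats the following step as long as its conditional covariance has an eigenvalue above $r^2$. It takes a corresponding unit eigenvector $v$, chosen by a fixed rule, and appends $\lfloor\langle v,\varphi_i\rangle\rfloor$ to the message. Each item shrinks the conditional support of $\varphi_i$, so this terminates. The original protocol ignores the items.

Consider the law in which only $\varphi_i$ is null and the other goals are planted. Given $X$ and the transcript, $\varphi_i$ then has its $P_0$-conditional law. The trace of its covariance starts below $M$ and is a supermartingale. Each item reduces the variance of $\langle v,\varphi_i\rangle$ to at most 1, so it lowers the expected trace by at least $r^2-1$. Thus agent $i$ appends $O(M/r^2)$ items in expectation.

The same holds under $P$, whose density with respect to this law is at most $1/\rho$. An item has $O(\sqrt M)$ possible values, and the earlier text determines whether another item follows. Given the original transcript, the items therefore have total entropy $O(nM/r)$. □

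From now on the protocol has this form. Let $\tau(x)$ be the first time $t$ at which
$$L^t(x)\ge2^{(1-5\delta)m},\tag{4}$$
or the final time if there is none. Write $\tau=\tau(X)$.

Fix a group $J$ from (S2). We define two more laws for $(X,\Pi)$. In both, $X$ is uniform and the members of $J$ always use the planted kernel.

- Under $R$, the other agents always use the null kernel.
- Under $Q$, the other agents use the planted kernel in step $t+1$ if $t<\tau$, and the null kernel otherwise.

Thus $Q$ agrees with $P$ up to time $\tau$. For $V(J)\subseteq T\subseteq V$ put
$$F(T)=E\,\mathrm{KL}\big(Q(\Pi\mid X_T)\,\big\|\,R(\Pi\mid X_T)\big).$$
Since $R(\Pi\mid X)$ depends only on $X_{V(J)}$, for $T\subseteq T'$ we have
$$F(T')-F(T)=I_Q(X_{T'\setminus T};\Pi\mid X_T),\qquad 0\le F(T)\le F(V)\le nB.\tag{5}$$

Our aim is to show that $F(V(J))=o(g)$: up to time $\tau$, the other agents say almost nothing about which entries of the group are planted. The next lemma shows that an agent contributes to $F(T)$ appreciably only if its own planted entry has been narrowed down to a short list. Put $\eta=r^{-10}$ and $K=r^{44}$.

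**Lemma 3.4**
*For each $T\supseteq V(J)$ there are lists $Z_k$ of entries, for $k\notin J$, that are determined by $(X_T,\Pi)$ and satisfy $E_Q|Z_k|\le K/\rho$ and*
$$F(T)\le O(\ln r)\sum_{k\notin J}\big(Q(X_k\in Z_k)+\eta\big).$$

*Proof.* Let $\mathcal F_t$ be generated by $(X_T,\Pi_t)$. By the chain rule, $F(T)$ is the sum over all steps of the expected divergence between the two laws of the next message given $\mathcal F_t$. Members of $J$ contribute nothing. Fix $k\notin J$, and let $\Gamma$ be the contribution of the steps in which $k$ speaks.

Define $Q_k$ like $Q$, except that $k$ always uses the null kernel. In this proof $E$ refers to $Q_k$. The density of $Q$ with respect to $Q_k$ on $(X,\Pi_t)$ is $L_k^{t\wedge\tau}(X_k)\le1/\rho$. Put
$$y_t=E[L_k^{t\wedge\tau}(X_k)\mid\mathcal F_t],\qquad b_t(z)=Q_k(X_k=z,\ \tau>t\mid\mathcal F_t).$$
Then $y_t$ is a martingale starting at 1, and $y_t=\langle b_t,L_k^t\rangle+e_t$ with $e_t\ge0$. Each $b_t(z)$ is a supermartingale. Let
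$$Z_k=\{z: b_t(z)>1/K\text{ for some }t\}.$$
The maximal inequality gives $E|Z_k|\le K$, and hence $E_Q|Z_k|\le K/\rho$.

If $k$ speaks in step $t+1$, its message under $Q_k$ is independent of $X$ given $\mathcal F_t$. In such a step
$$y_{t+1}=\langle b_t,L_k^{t+1}\rangle+e_t,\qquad b_{t+1}\le b_t.\tag{6}$$
Moreover, the law of the message under $Q$ given $\mathcal F_t$ is the null kernel multiplied by $y_{t+1}/y_t$. With $d(p,q)=p\ln(p/q)-p+q$, it follows that $\Gamma$ is the expected sum of $d(y_{t+1},y_t)$ over the steps of $k$.

The difference $d(p,q)-d(p+\eta,q+\eta)$ is the Bregman divergence of the convex decreasing function $f(y)=y\ln y-(y+\eta)\ln(y+\eta)$. It is nonnegative, and its expected sum along the martingale $y_t$ is at most $f(0)-f(1)=O(\eta\ln r)$.

The function $d$ is convex and homogeneous, hence subadditive. Also $d(p,q)\le(p-q)^2/q$. Put $u_t=\min\{b_t,1/K\}$ coordinatewise. Splitting $b_t=u_t+(b_t-u_t)$ in (6) gives
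$$\Gamma\le O(\eta\ln r)+\Gamma_1/\eta+\Gamma_2,$$
where
$$\Gamma_1=E\sum_t\langle u_t,L_k^{t+1}-L_k^t\rangle^2,\qquad
\Gamma_2=E\sum_{t,z}(b_t-u_t)(z)\,d\big(L_k^{t+1}(z),L_k^t(z)\big).$$
Only the steps of $k$ contribute to these sums.

*Bound on $\Gamma_1$.* We have $\|u_t\|_1\le1$ and $\|u_t\|_2^2\le1/K$. Each coordinate of $u_t$ is a supermartingale. With $\Delta_t=u_{t+1}-u_t$, this gives $\sum_tE\|E[\Delta_t\mid\mathcal F_t]\|_1\le1$, and therefore
$$\sum_tE\|\Delta_t\|_2^2=E\|u_\infty\|_2^2-E\|u_0\|_2^2-2\sum_tE\langle u_t,\Delta_t\rangle\le3/K.$$
Consider the potential $\Psi_t=\langle u_t,\Sigma_k^tu_t\rangle\ge0$. By the law of total variance,
$$E\Psi_{t+1}=E\Psi_t-\rho^2E\langle u_t,L_k^{t+1}-L_k^t\rangle^2+2E\langle\Sigma_k^{t+1}u_t,\Delta_t\rangle+E\langle\Delta_t,\Sigma_k^{t+1}\Delta_t\rangle.$$
Lemma 3.3 gives $\|\Sigma_k^{t+1}u_t\|_\infty\le r^2/\sqrt K$. If $k$ speaks, then $\Delta_t\le0$ by (6). Otherwise $\Sigma_k^{t+1}=\Sigma_k^t$ and $E[\Delta_t\mid\mathcal F_t]\le0$. In both cases
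$$E\big[\langle\Sigma_k^{t+1}u_t,\Delta_t\rangle\mid\mathcal F_t\big]\le\frac{r^2}{\sqrt K}\,E\big[\|u_t\|_1-\|u_{t+1}\|_1\mid\mathcal F_t\big].$$
Summing over $t$ yields $\rho^2\Gamma_1\le r^2/K+2r^2/\sqrt K+3r^2/K$. Hence $\Gamma_1/\eta=O(\eta)$.

*Bound on $\Gamma_2$.* Let $\theta$ be the first $t<\tau$ with $b_t(X_k)>1/K$, and $\theta=\infty$ if there is none. The process $Y_t=L_k^t(X_k)$ is a $Q_k$-martingale for the filtration generated by $(X,\Pi_t)$, with values in $[0,1/\rho]$. The definition of $b_t$ and the independence used in (6) give the first inequality below, and optional stopping gives the second:
$$\Gamma_2\le E\sum_{t\ge\theta}d(Y_{t+1},Y_t)\le E\Big[\mathbf 1_{\theta<\infty}\,Y_\theta\ln\frac1{\rho Y_\theta}\Big].$$
Now $Y\ln\frac1{\rho Y}\le Y\ln\frac1{\rho\eta}+\eta$. Also $E[\mathbf 1_{\theta<\infty}Y_\theta]=Q(\theta<\infty)\le Q(X_k\in Z_k)$. Thus $\Gamma_2\le O(\ln r)\,Q(X_k\in Z_k)+\eta$. □

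A correct short list determines $r$ variables at a cost of $O(\ln r)$ bits. Such lists would make $F$ grow quickly when $T$ is enlarged, which (5) does not allow.

**Lemma 3.5**
*$F(V(J))=o(g)$.*

*Proof.* Give the variables independent uniform labels in $[0,1]$ and put $\kappa=\delta/200$. For $0\le p\le20$, let $T_p$ consist of $V(J)$ and the variables with label at most $p\kappa$. Let $f_p=EF(T_p)$. Fix $p<20$, put $T=T_p$, and take the lists of Lemma 3.4. Probabilities refer to $Q$ and the labels.

Let $C$ be the set of $k\notin J$ with
$$X_k\in Z_k,\qquad|Z_k|\le K/\eta,\qquad|V_k\cap T|\le\delta r/2.$$
The second condition fails with probability $O(\eta)$ by Markov's inequality. By (S1) and (S2), $|V_k\cap V(J)|\le2$, so the third fails with probability $e^{-\Omega(r)}$. Therefore
$$f_p\le O(\ln r)\,(E|C|+\eta n).\tag{7}$$

We first show that $\delta r|C|<(1-\delta)m$, except with probability $e^{-\Omega(m)}$. Otherwise, by (S3), some $q=\lceil(1-\delta)m/(\delta r)\rceil$ members of $C$ cover at least $(1-\delta)m$ variables. Then $X$ lies in a set, determined by $(T,X_T,\Pi)$, of size at most
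$$\binom nq(K/\eta)^q\,2^{\delta m}=2^{\delta m+o(m)}.$$
We have $|T|\le\delta m$ except with probability $e^{-\Omega(m)}$. Taking the union over all values of $X_T$ then places $X$ in a set of size $2^{2\delta m+o(m)}$ that is determined by $(T,\Pi)$.

On the other hand,
$$Q(x,\Pi)=2^{-m}P_0(\Pi)\,L^{\tau(x)}(x)\,\frac{L_J^\infty(x)}{L_J^{\tau(x)}(x)}.$$
By (2), except with probability $(n+1)2^{-\delta m}$, the quantities $L_J^t(X)$ and all $L_i^t(X_i)$ stay at least $2^{-\delta m}$ up to time $\tau$. In that case the last step before stopping multiplies $L^t(X)$ by at most $2^{\delta m}/\rho$. So $L^\tau(X)\le2^{(1-4\delta)m}/\rho$, and $Q(X,\Pi)\le2^{-3\delta m}\rho^{-g-1}P_0(\Pi)$. Summing this bound over the small set and over $\Pi$ gives $2^{-\delta m+o(m)}$, as claimed.

Outside this exceptional event, (S3) and the definition of $C$ give $|V(C)\setminus T|\ge\delta r|C|/2$. Let $D=T_{p+1}\setminus T$. Given $T$, the set $D$ is independent of $(X,\Pi)$, and it contains each variable outside $T$ with probability at least $\kappa$. Hence
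$$E|V(C)\cap D|\ge\tfrac12\kappa\delta r\,E|C|-o(1).$$

Now fix $T$ and $D$, and let $\xi=(C,(X_k)_{k\in C})$. Given $(X_T,\Pi)$, give each possible value of $\xi$ the weight $(\eta^2/K)^{|C|}$. The weights sum to at most $(1+\eta)^n$, so
$$H(\xi\mid X_T,\Pi)\le E|C|\ln(K/\eta^2)+\eta n.$$
Since $\xi$ determines $X$ on $V(C)$,
$$I(X_D;\Pi\mid X_T)\ge\ln2\cdot E|V(C)\cap D|-H(\xi\mid X_T,\Pi).$$
Averaging over the labels and using (5), we get $f_{p+1}-f_p\ge\Omega(r)E|C|-2\eta n$. Together with (7), for large $r$,
$$f_p\le r^{-1/2}f_{p+1}+O(\eta n\ln r).$$
Twenty applications, starting from $f_{20}\le nB$, give $f_0=O(nr^{-10}\ln r)=o(g)$. □

### 3.3 From Evidence to Leakage

Let $\operatorname{av}_z$ denote the average over the entries of a table. Define
$$w_i^t=\operatorname{av}_z\frac{a_i^t(z)}\rho\ln\frac{a_i^t(z)}\rho\in[0,B],\qquad \bar w=\frac1n\sum_iw_i^\infty.$$
This measures the evidence that has been given for a typical true entry. By time $\tau$, the planted entries have received hardly more.

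**Lemma 3.6**
*$E_P\big(\ln L^\tau(X)-n\bar w\big)_+\le(\delta+o(1))n$.*

*Proof.* Fix a group $J$. Put $v_j^t=\operatorname{av}_zL_j^t(z)\ln L_j^t(z)\in[0,B]$ and $v^t=\sum_{j\in J}v_j^t$. Let $\mathcal E$ be the event that
$$\ln L_J^t(X)\ge\max_{t'\le t}v^{t'}+\delta g\quad\text{for some }t.$$
It depends only on $(X_{V(J)},\Pi)$.

Under $R$ and given $\Pi_t$, the entries $X_j$, $j\in J$, are independent with laws $L_j^t(\cdot)/M$, because their scopes are disjoint. There is a constant $c_0$ such that $y^{1+\alpha}\le y+\alpha y\ln y+c_0\alpha^2$ for $0<\alpha\le1$ and $0\le y\le1/\rho$. So every stopping time $\nu$ of the transcript satisfies
$$E_R[L_J^\nu(X)^\alpha\mid\Pi_\nu]\le\exp(\alpha v^\nu+c_0\alpha^2g).$$
For an integer $1\le q\le gB+1$, let $\nu_q$ be the first time with $v^t\ge q$, or the final time. Then $v^{\nu_q}\le q+B$.

If $\mathcal E$ occurs at time $t$, then $q=\lfloor\max_{t'\le t}v^{t'}\rfloor+1$ satisfies $t\le\nu_q$ and $\ln L_J^t(X)\ge q-1+\delta g$. The process $L_J^t(X)^\alpha$ is an $R$-submartingale, so Doob's inequality gives
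$$R(\mathcal E)\le(gB+1)\exp\big(\alpha(B+1)+c_0\alpha^2g-\alpha\delta g\big)=e^{-\Omega(g)}$$
for a small constant $\alpha$. By data processing and Lemma 3.5,
$$Q(\mathcal E)\le\frac{F(V(J))+\ln2}{\ln(1/R(\mathcal E))}=o(1).$$
Since $P$ and $Q$ agree up to $\tau$, and $\ln L_J^\tau\le gB$,
$$E_P\big(\ln L_J^\tau(X)-\max_tv^t\big)_+\le(\delta+o(1))g.\tag{8}$$

We next replace $v_j^t$ by $w_j^t$. Conditioning the null posterior on $\varphi_j(X_j)=1$ gives
$$a_j^t(z)=\rho L_j^t(z)+\frac{\Sigma_j^t(z,X_j)}{\rho L_j^t(X_j)}.$$
A column of $\Sigma_j^t$ has Euclidean norm at most $r^2$. By (2), with probability at least $1-1/r$ we have $L_j^t(X_j)\ge1/r$ for all $t$. Then $\operatorname{av}_z|a_j^t(z)-\rho L_j^t(z)|\le r^3/(\rho\sqrt M)$ for all $t$. Uniform continuity of $y\ln y$ on $[0,1/\rho]$ yields $E_P\max_t|v_j^t-w_j^t|=o(1)$.

Finally we remove the maximum. Each $w_j^t$ is a $P$-submartingale with values in $[0,B]$. The martingale part of its Doob decomposition, started at 0, therefore has second moment at most $B^2$. Only one $w_j^t$ changes in each step, so these martingales are orthogonal. Doob's $L^2$ inequality gives
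$$E_P\Big[\max_t\sum_{j\in J}w_j^t-\sum_{j\in J}w_j^\infty\Big]\le4B\sqrt g.$$
Thus (8) also holds with $\sum_{j\in J}w_j^\infty$ in place of $\max_tv^t$. Sum over the groups. Each of the $o(n)$ remaining agents contributes at most $B$. □

The last ingredient is the least leakage at which a given amount of evidence can be supplied.

**Lemma 3.7**
*Let $\gamma(w)=h(\rho)-e^{-w}h(\rho e^w)$ for $0\le w\le B$. Then $\gamma$ is continuous and increasing, and $\gamma(0)=0$. Every random variable $a\in[0,1]$ with mean $\rho$ satisfies*
$$E\,\mathrm{kl}(a)\ge\gamma\Big(E\,\frac a\rho\ln\frac a\rho\Big).$$

*Proof.* For $y\le0$, the function
$$\psi(y)=e^{-y}h(e^y)=1-y-\sum_{k\ge1}\frac{e^{ky}}{k(k+1)}$$
is continuous, concave and decreasing. We have $\gamma(w)=h(\rho)-\rho\,\psi(\ln\rho+w)$, which gives the first claims. Let $\hat E$ be the expectation weighted by $a/\rho$. By Jensen's inequality,
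$$E\,\mathrm{kl}(a)=h(\rho)-\rho\,\hat E\psi(\ln a)\ge h(\rho)-\rho\,\psi(\hat E\ln a).$$
It remains to note that $\hat E\ln a=\ln\rho+E\,\frac a\rho\ln\frac a\rho$. □

**Theorem 3.8**
*Consider planted BGs with fixed $\rho$ and $\lambda>1$, where $r\to\infty$ and $r=n^{o(1)}$. For every fixed $s\in(0,1]$,*
$$\ell^*(s)=\Big(s\big[h(\rho)-\rho^{1/\lambda}h(\rho^{1-1/\lambda})\big]+o(1)\Big)2^r.$$
*Divided by $\ln2$, the same expression gives the least expected number of bits per agent needed for success probability $s$.*

*Proof.* Proposition 3.2 gives the upper bounds. For the lower bound, take a protocol with success probability at least $s$ and apply Lemma 3.3.

By Lemma 3.1 with $\sigma'=\rho$, w.h.p. every solution is within distance $m/r^2$ of $X$. A ball of that radius has $2^{o(m)}$ elements. So by (1), the probability that $X$ is that close to the output while $L^\infty(X)<2^{(1-5\delta)m}$ is at most $2^{-5\delta m+o(m)}$. Hence $X$ reaches the threshold (4) with probability at least $s-o(1)$, averaged over $W$. In that case
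$$\tfrac1n\ln L^\tau(X)\ge(1-5\delta)\ln(1/\sigma)-o(1).$$
By Lemmas 2.4 and 3.6 and Markov's inequality, with probability at least $s-\sqrt\delta-o(1)$ we have
$$\bar w\ge w_\delta:=(1-5\delta)\ln(1/\sigma)-2\sqrt\delta.$$

For each outcome, apply Lemma 3.7 to $a_i^\infty(z)$ with $(i,z)$ chosen uniformly. With (3) this gives
$$\ell/M\ge E\gamma(\bar w)-o(1)\ge(s-\sqrt\delta)\,\gamma(w_\delta)-o(1).$$
As $\delta\downarrow0$, $\gamma(w_\delta)$ tends to $\gamma(\ln(1/\sigma))=c$.

The bound on communication follows because $n\ell\le H(\Pi\mid W)$, which is at most $\ln2$ times the expected number of bits sent. □

The loss does not require a global eavesdropper. Suppose that messages travel over private links, and that each agent $i$ bases its messages only on $W$, its goal and the record $\Pi^{(i)}$ of what it has sent and received. The communication partners of $i$ jointly hold this record.

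**Corollary 3.9**
*Under the assumptions of Theorem 3.8, every such protocol with success probability at least $s$ satisfies*
$$\frac1n\sum_iI(\varphi_i;\Pi^{(i)}\mid W)\ge(sc-o(1))2^r.$$

*Proof.* The conditional law of $\varphi_i$ given $(W,X,\Pi)$ depends only on $(W,X_i,\Pi^{(i)})$. Therefore
$$I(\varphi_i;\Pi\mid X,W)=I(\varphi_i;\Pi^{(i)}\mid X_i,W)\le I(\varphi_i;\Pi^{(i)}\mid W)+r\ln2.$$
By conditional independence of the goals, the left-hand sides sum to $n\ell$. □

In WSLpS, two agents communicate only if one controls a variable in the other's goal. For any protocol with this restriction, the coalitions in Corollary 3.9 have average size at most $2r$.

The cost is due to Pareto optimality. For a fixed $\pi$, at most $r$ agents in expectation control a variable of their own scope, and all other agents always play a best response. If the former announce their goals, any profile satisfying those goals is a PNE. So an arbitrary PNE can be found with leakage $O(r2^r/n)$.

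## 4 UNDERCONSTRAINED GAMES

For $\lambda<1$, the agents can ignore the planted profile and search a small subcube.

**Lemma 4.1**
*Let $\varepsilon>0$, $\lambda+2\varepsilon<1$ and $r/\ln n\to\infty$. Some protocol with $\ell\le2^{(\lambda+2\varepsilon)r}$ succeeds w.h.p.*

*Proof.* Fix a set $V'$ of $m'=\lceil(\lambda+\varepsilon)m\rceil$ variables and set all others to 0. Since $r/\ln n\to\infty$, w.h.p. every scope has at most $(\lambda+2\varepsilon)r$ variables in $V'$. If this fails, the protocol gives up. Otherwise every agent announces the entries of its table that are consistent with the zeros. The output is a solution in the subcube, if there is one.

W.h.p. every scope also contains a variable outside $V'$ that $X$ sets to 1. Condition on such scopes and such $X$. An announced entry is true with probability $\rho'=(\rho M-1)/(M-1)$. Two distinct announced entries of one table are both true with probability at most $\rho'^2$. By the second moment method, the subcube contains a solution with probability at least $1/\Xi$, where
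$$\Xi=2^{-m'}\sum_{Y\subseteq V'}(1/\rho')^{|\{i:\,V_i\cap Y=\emptyset\}|}\ge1.$$

Now take the unconditional expectation of $\Xi$ over the scopes. For a small constant $y>0$, the sets with $|Y|\le ym$ contribute at most $2^{-m'}e^{h(y)m}\rho'^{-n}=o(1)$. The others contribute at most $(1+e^{-yr}/\rho')^n=1+o(1)$. Hence $\Xi\to1$ in probability. □

The converse adapts the list-recovery argument of Yamakawa and Zhandry (2024) from queries to leakage.

**Lemma 4.2**
*Let $0<2\varepsilon<\lambda<1$. A protocol with $\ell\le2^{(\lambda-2\varepsilon)r}$ succeeds with probability $o(1)$.*

*Proof.* Fix a small $\delta>0$. Put $q=\lceil\delta n\rceil$ and $K'=\lfloor2^{(\lambda-\varepsilon)r}\rfloor$.

W.h.p., for every set $A$ of $q$ agents, all but $\delta m$ variables lie in at least $k=(1-\delta)rq/m$ scopes of $A$. Indeed, otherwise some set $Y$ of $\lceil\delta m\rceil$ variables has $\sum_{i\in A}|V_i\cap Y|$ below $1-\delta$ times its mean. This has probability $e^{-\Omega(rn)}$ for each of at most $2^{n+m}$ pairs $(A,Y)$. We assume this property and (S3).

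Suppose that every agent has a list of at most $K'$ entries. Call $x$ *listed* if $x_i$ is on the list of $i$ for at least $q$ agents. Shearer's inequality (Chung et al., 1986) says that if each coordinate of a random vector lies in at least $k$ sets of a family, then the entropies of its restrictions to these sets sum to at least $k$ times its entropy. Apply it to a uniform profile among those listed by $A$, restricted to the well-covered variables. Summing over $A$, the number of listed profiles is at most
$$D=\binom nq\,2^{\left(\frac{\lambda-\varepsilon}{1-\delta}+\delta\right)m}.$$
For small $\delta$ we have $D\rho^{(1-3\delta)n}=o(1)$.

Add a final round in which every agent says whether the output satisfies it. This increases $\ell$ by at most $\ln2$. Call an entry $z$ of agent $i$ *exposed* from the first time at which $a_i^t(z)\ge\rho^{1-\delta}$. The process $\mathrm{kl}(a_i^t(z))$ is a nonnegative submartingale. By Doob's inequality and (3), the expected number of exposed entries is $O(n(\ell+r))=o(nK')$. So w.h.p. at most $\delta n$ agents *overflow*, meaning that they expose more than $K'$ entries.

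Let the list of an agent consist of its first $K'$ exposed entries, with ties broken by a fixed rule. Initially it is $\{X_i\}$. All entries of a correct output are exposed at the end. So, barring excessive overflow, a correct output is listed. There are two cases.

If the output is listed from the start, then by (S3) it is within distance $\delta m$ of $X$. By (1) this has probability at most $2^{-m}\rho^{-n}e^{h(\delta)m}=o(1)$, since $\lambda<1$.

Otherwise, consider any profile $x$ at the moment $t>0$ when it first becomes listed. Only one list changes per step, so exactly $q$ lists contain an entry of $x$. If at most $\delta n$ agents have overflowed, the conditional probability that $x$ is a solution is
$$\prod_ia_i^t(x_i)\le\rho^{(1-\delta)(n-q-\delta n)}\le\rho^{(1-3\delta)n}.$$
At most $D$ profiles become listed in any run. Summing over $x$ bounds the probability of this case by $D\rho^{(1-3\delta)n}=o(1)$. □

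Letting $\varepsilon\downarrow0$ in the two lemmas gives the result.

**Theorem 4.3**
*Consider planted BGs with fixed $\rho$ and $0<\lambda<1$, where $r/\ln n\to\infty$ and $r=n^{o(1)}$. For every fixed $s\in(0,1)$,*
$$\ell^*(s)=2^{(\lambda+o(1))r}.$$

## 5 RELATED WORK

De Clercq et al. (2014) call an algorithm private if goals are never transmitted. In distributed constraint reasoning it is well known that other messages also allow inferences. Wallace and Freuder (2005) and Maheswaran et al. (2006) introduced quantitative measures of this loss, and Greenstadt et al. (2006) used such measures to compare algorithms. These works evaluate particular algorithms, whereas our theorems optimize over all protocols.

Chor and Kushilevitz (1991) characterized the Boolean functions that can be computed with perfect privacy without an honest majority. Our leakage is a conditional information cost in the sense of Bar-Yossef et al. (2004), whose bound for set disjointness already forces two agents with arbitrary tables to disclose a constant fraction of them on suitable inputs. Braverman et al. (2013) found the exact communication constant for two-party disjointness. Hart and Mansour (2010) proved exponential communication bounds for reaching Nash equilibria when utilities depend on all players. To our knowledge, no sharp leakage bound was known for random games or constraint problems with local goals.

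For distributed inference, Braverman et al. (2016) compare transcripts by changing one player's input distribution at a time, an idea that we use in Lemma 3.4. Rashtchian et al. (2021) prove communication bounds for planted problems such as planted clique, at best tight up to logarithmic factors.

The closest search problem is that of Yamakawa and Zhandry (2024), which asks for a codeword whose symbols are all accepted by random tables. Göös et al. (2025) prove a two-party communication bound for it. Both use list recovery, as does Lemma 4.2. Here that method determines an exponent. Theorem 3.8 concerns protocols that may discuss a constant fraction of every table, and needs the finer analysis of Section 3.2.

Several other ingredients have precedents. Announcing a superset is the idea behind Bloom filters (Bloom, 1970). Reducing correlations by revealing a little more information goes back to Montanari (2008) and, for covariance matrices, Eldan (2020). Lemma 3.7 solves an optimization problem of the kind studied by Witsenhausen and Wyner (1975). Sharp and all-or-nothing thresholds are known for planted models with non-adaptive observations (Coja-Oghlan et al., 2018; Niles-Weed and Zadik, 2020). Lemma 3.5 is a statement of this kind for observations chosen by an arbitrary interactive protocol.

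Our bounds are consistent with secure multiparty computation, which weakens the observer. Cryptographic protocols assume that it is computationally bounded (Goldreich et al., 1987). Ben-Or et al. (1988) use private links between all pairs of agents and protect against coalitions of fewer than half of them. Corollary 3.9 shows that the latter guarantee is unattainable in overconstrained planted BGs if agents talk only to their neighbours.

## 6 CONCLUSION

We determined how much agents must disclose to find a Pareto optimal PNE of a planted random BG with large goal arity. Below the satisfiability threshold, and for $r\gg\ln n$, a vanishing fraction of the goals suffices. Just above it, essentially everything must be disclosed. Beyond that point the cost follows an explicit curve, and no amount of interaction improves asymptotically on two rounds.

The results concern random truth tables, and the optimal protocols are not computationally efficient. It remains open what the cost is for goals drawn from restricted formula classes. It is also open whether near-total disclosure persists when the agents form two coalitions and only the messages between them are counted.
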